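# The Minimax Cost of Unknown Heteroskedasticity for Peer Effects under Conditional Random Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic-moment GMM for peer effects is valid under unknown heteroskedasticity. We ask how much precision heteroskedasticity must cost. We study the covariate-free linear-in-means model with urn fixed effects and $G$ peer groups of bounded size. The errors are independent with mean zero, bounded kurtosis, and variances in $[1,\kappa]$. The GMM estimator of Zeng (2026) has worst-case mean squared error of order at least $\min\{1,\kappa/G\}$. Replacing one factor of its moment by a sign gives a tuning-free estimator with mean squared error $O(\sqrt\kappa/G)$. We prove a matching lower bound for all estimators whenever $\kappa\le G^{2-\eta}$, for any fixed $\eta>0$. We also show that uniformly consistent estimation is possible if and only if $\kappa\le G^{2+o(1)}$. The rate extends to models with contextual effects under a leverage condition.

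Keywords: Peer effects; Conditional random assignment; Heteroskedasticity; Minimax lower bounds; Sign instruments; Spatial econometrics.

## 1 Introduction

In many studies of peer effects, individuals are randomized to small groups within larger pools, or urns. College roommates (Sacerdote, 2001) and playing partners in golf (Guryan et al., 2009) are leading examples. When no excluded instrument is available, the endogenous peer effect $\lambda_0$ can be learned from the dependence among group members' outcomes. Jochmans (2023) develops a heteroskedasticity-robust test for such dependence. Zeng (2026) builds a GMM estimator on a related quadratic moment and proves root-$n$ asymptotic normality when the error variances lie between two fixed constants.

These results leave two questions open. First, must precision deteriorate as the ratio $\kappa$ of the two constants grows? A researcher who knew the variances could downweight noisy groups, but a small group says little about its own variance. Second, how far can the variance bounds be relaxed before $\lambda_0$ ceases to be estimable? We answer both questions for the covariate-free model with $G$ groups of bounded size and independent mean-zero errors of bounded kurtosis.

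Our first contribution is to determine the minimax rate. The worst-case mean squared error of the GMM estimator is of order at least $\min\{1,\kappa/G\}$. The same bound holds for the sandwich variance of any fixed number of nonstochastic quadratic moments. We write the GMM moment as a sum over pairs of non-peers and replace the difference in own residuals by its sign. This reduces the error to $O(\sqrt\kappa/G)$. Our main theorem shows that no estimator improves on this order when $\kappa\le G^{2-\eta}$, even if the urn effects are known.

Our second contribution is a necessary and sufficient condition for uniform consistency: $\kappa\le G^{2+o(1)}$. The GMM estimator, by comparison, requires $\kappa=o(G)$. The lower bound also applies to tests of random assignment. When $\kappa\ge G^{2+\eta}$, some fixed nonzero peer effects cannot be detected uniformly by any test.

Earlier work on heteroskedastic spatial models uses linear and quadratic moments (Kelejian and Prucha, 2010; Lin and Lee, 2010) and optimizes within that class (Jin et al., 2024). The recent panel test of Cai et al. (2026) is also quadratic and assumes bounded variances. Lee and Robinson (2020) obtain gains from nonlinear scores, but with identically distributed errors. The closest minimax results we know concern the common mean of Gaussian observations with unknown variances (Liang and Yuan, 2020; Compton and Valiant, 2024). The estimators in that literature exploit symmetry, which is not assumed here.

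Methodologically, our estimator combines the sign instrument of So and Shin (1999), recently studied by Ibragimov et al. (2025), with the pairwise differencing of Honoré and Powell (1994). It resembles Gini regression (Olkin and Yitzhaki, 1992). The lower bound uses Le Cam's comparison of two mixtures and the observation of Bahadur and Savage (1956) that a small distant mass can offset a mean. That observation does not apply directly, because every error must have bounded kurtosis and errors must be independent within groups. The new step is a recursive construction that respects both restrictions by hiding the distant mass in groups with larger variances.

Section 2 states the model and results, and Section 3 concludes. All proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Model without Covariates

Urn $r$ has $n_r$ members divided into $G_r$ peer groups, and group $g$ has $m_g$ members. The totals are $n$ and $G$. The group structure is nonstochastic. For individual $i$ in urn $r$,
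$$
Y_i=\alpha_r+\lambda_0\bar Y_{(-i)}+\epsilon_i, \tag{1}
$$
where $\bar Y_{(-i)}=(WY)_i$ is the mean among $i$'s peers. Thus $W$ is block diagonal with blocks $W_g=(J-I)/(m_g-1)$, where $J=\mathbf 1\mathbf 1'$.

**Assumption 1.** $\lambda_0\in\Lambda=[\underline\lambda,\bar\lambda]$, where $-1<\underline\lambda<0<\bar\lambda<1$.

**Assumption 2.** $G_r\ge2$ for every urn, and $2\le m_g\le\bar m$ for every group.

**Assumption 3.** The $\epsilon_i$ are independent, with $\mathrm E\epsilon_i=0$, $\mathrm E\epsilon_i^2=\sigma_i^2\in[1,\kappa]$, and $\mathrm E\epsilon_i^4\le K\sigma_i^4$ for a constant $K\ge3$.

The number and sizes of urns are otherwise unrestricted. We bound every group size, whereas Zeng (2026) bounds the average. The lower variance bound of one is a choice of units. The kurtosis bound separates dispersion of scales from heaviness of tails.

Throughout, $c$ and $C$ are positive constants that may change from line to line and depend only on $(\Lambda,\bar m,K)$. In particular, $\kappa$ may be fixed or may grow with $G$. Let $\mathcal P_\kappa(\lambda_0)$ be the set of laws of $Y$ allowed by (1) and Assumption 3. Define the worst-case and minimax risks
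$$
\mathcal R(\hat\lambda)=\sup_{\lambda_0\in\Lambda}\ \sup_{P\in\mathcal P_\kappa(\lambda_0)}\mathrm E_P(\hat\lambda-\lambda_0)^2,
\qquad \mathcal R^*=\inf_{\hat\lambda}\mathcal R(\hat\lambda).
$$

Let $e(\lambda)=(I-\lambda W)Y$, and let $I^*$ subtract urn means. The estimator $\hat\lambda^q$ of Zeng (2026) minimizes $h(\lambda)^2$ over $\Lambda$, where $h(\lambda)=e(\lambda)'A^*e(\lambda)$. The matrix $A^*$ is block diagonal across urns and has zero diagonal. Within urn $r$, its entries are $(n_r-m_g)/\{(m_g-1)(n_r-1)\}$ for two members of group $g$, and $-1/(n_r-1)$ for members of different groups.

Zeng (2026) points out that further quadratic moments could raise efficiency. Call a nonstochastic symmetric matrix $A$ *valid* if $A=I^*AI^*$ and its diagonal is zero. For moments $e(\lambda)'A_le(\lambda)$, $l=1,\dots,L$, let $V$ be their covariance matrix and $D$ their expected derivative at $\lambda_0$. The sandwich variance under a weighting matrix $\Xi$ is $D'\Xi V\Xi D/(D'\Xi D)^2$, taken to be infinite if the denominator vanishes.

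**Theorem 2.1 (Quadratic Moments).** *Suppose Assumptions 1–3 hold.*

*(i) For $G\ge C$, $\mathcal R(\hat\lambda^q)\ge c\min\{1,\kappa/G\}$. This holds even if the errors are restricted to be normal.*

*(ii) For every $\lambda_0\in\Lambda$ and all valid $A_1,\dots,A_L$, there are variances in $\{1,\kappa\}$ under which the sandwich variance is at least $(c/L)\min\{1,\kappa/G\}$ for every weighting matrix.*

Appendix B.1 gives the proof. The unfavorable configuration gives variance $\kappa$ to roughly one group in $\kappa$, and those groups dominate the variance of the moment.

### 2.2 The Sign Estimator

Let $\mathcal N_r$ be the set of unordered pairs of individuals who belong to urn $r$ and to different groups. Write
$$
x_{ij}(\lambda)=e_i(\lambda)-e_j(\lambda),\qquad y_{ij}(\lambda)=\bar e_{(-i)}(\lambda)-\bar e_{(-j)}(\lambda).
$$
Expanding the products and using $\sum_{i\in g}\bar e_{(-i)}=\sum_{i\in g}e_i$ gives
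$$
h(\lambda)=\sum_r\frac1{n_r-1}\sum_{\{i,j\}\in\mathcal N_r}x_{ij}(\lambda)\,y_{ij}(\lambda). \tag{2}
$$
At $\lambda_0$, the two factors are independent and $y_{ij}$ has mean zero. The moment therefore remains valid when $x_{ij}$ is transformed. With $\operatorname{sgn}(0)=0$, define
$$
\Psi(\lambda)=\sum_r\frac1{n_r-1}\sum_{\{i,j\}\in\mathcal N_r}\operatorname{sgn}\{x_{ij}(\lambda)\}\,y_{ij}(\lambda),
\qquad
\hat\lambda^s=\sup\{\lambda\in\Lambda:\Psi(\lambda)\ge0\}, \tag{3}
$$
where the supremum of the empty set is $\underline\lambda$. Equivalently, $\Psi$ multiplies each peer-mean residual by the individual's centered rank among non-peers in the urn. No knowledge of $\kappa$ or $K$ is needed.

**Theorem 2.2 (Upper Bound).** *Under Assumptions 1–3,*
$$
\mathrm E(\hat\lambda^s-\lambda_0)^2\le C\,\frac{\sum_i\sigma_i^2}{(\sum_i\sigma_i)^2}\le C\,\frac{\sqrt\kappa}{G}.
$$

Appendix B.2 gives the proof. It requires neither symmetry nor a density. When one group in $\kappa$ has variance $\kappa$ and the rest have variance one, the first bound is $O(1/G)$. Other configurations make it as large as $\sqrt\kappa/G$, and we show next that this loss is unavoidable.

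### 2.3 Lower Bound and Minimax Rate

**Theorem 2.3 (Lower Bound).** *Under Assumptions 1–3, there is a constant $C_0>1$, depending only on $(\Lambda,\bar m)$, with the following property. Let $k\ge1$ be an integer, and let $\lambda_0,\lambda_1\in\Lambda$ satisfy $\delta=|\lambda_1-\lambda_0|\le\kappa^{-1/k}/C_0$. Then every test $\varphi(Y)\in[0,1]$ satisfies*
$$
\inf_{P\in\mathcal P_\kappa(\lambda_1)}\mathrm E_P\varphi-\sup_{P\in\mathcal P_\kappa(\lambda_0)}\mathrm E_P\varphi
\le\left(\frac{C_0^k\,G\,\delta^2}{\sqrt\kappa}\right)^{1/2}. \tag{4}
$$
*This remains true if it is known that $\alpha_r=0$ for all $r$ and $|\epsilon_i|\le3\sigma_i$ for all $i$.*

The proof, in Appendix B.3, draws each group's error distributions from a prior. A change in $\lambda$ creates a discrepancy between the two resulting distributions of outcomes. We cancel it exactly by adding a fraction of order $\rho$ of groups whose errors are about $1/\rho$ times as large. These groups create a new discrepancy, whose mass is smaller by a factor of order $\rho$. After $k$ repetitions, the hypotheses differ only through a fraction of order $\kappa^{-1/2}$ of the groups.

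For fixed $\kappa$, the errors in this construction are uniformly bounded, so they satisfy all the moment assumptions in Zeng (2026).

**Theorem 2.4 (Minimax Rate and Consistency).** *Suppose Assumptions 1–3 hold, and fix $\eta>0$. There is $c_\eta>0$, depending only on $(\eta,\Lambda,\bar m,K)$, for which (i) and (ii) hold.*

*(i) If $\kappa\le G^{2-\eta}$, then*
$$
c_\eta\frac{\sqrt\kappa}{G}\le\mathcal R^*\le\mathcal R(\hat\lambda^s)\le C\frac{\sqrt\kappa}{G}.
$$

*(ii) If $\kappa\ge G^{2+\eta}$, then $\mathcal R^*\ge c_\eta$. Moreover, for $|\lambda_1-\lambda_0|\le c_\eta$, the left side of (4) is at most $o(1)$ as $G\to\infty$, uniformly over tests.*

*(iii) Along any sequence of designs with $G\to\infty$, $\mathcal R^*\to0$ if and only if $\limsup\log\kappa/\log G\le2$.*

Appendix B.4 gives the proof. Setting $\lambda_0=0$ in (ii) gives the limitation on tests of random assignment stated in the introduction. Sufficiency in (iii) uses a sign moment that discards pairs of groups whose outcome range exceeds a data-driven threshold. Part (iii) also shows that $\eta$ cannot be set to zero in (i), since consistent estimation is still possible at $\kappa=G^2$.

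### 2.4 General Model

Now add $X_i'\beta_0$ to the right side of (1). The matrix $X$ is nonstochastic and may contain peer averages of covariates.

**Assumption 4.** The columns of $I^*X$ lie in a known subspace $\mathcal V$ of urn-demeaned vectors with $W\mathcal V\subseteq\mathcal V$. The orthogonal projection $\Pi$ onto $\mathcal V$ satisfies $\max_i\Pi_{ii}\le C_X/n$.

Suppose, for example, that all groups have the same size and $X=[X^{(1)},WX^{(1)}]$, as in the personality application of Zeng (2026). Then $W^2$ is a linear combination of $I$ and $W$, so the column space of $I^*X$ is invariant. The leverage bound holds if $I^*X$ has a fixed number of uniformly bounded columns and the eigenvalues of $X'I^*X/n$ are bounded away from zero.

**Theorem 2.5 (Covariates).** *Suppose Assumptions 1–4 hold, and compute $\hat\lambda^s$ from $(I-\Pi)Y$. Then Theorem 2.2 and parts (i) and (ii) of Theorem 2.4 hold, with worst cases taken also over $\beta_0$ and constants depending also on $C_X$.*

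The proof is in Appendix B.2. The lower bound uses $\beta_0=0$, so it does not apply to submodels that guarantee strong excluded instruments.

## 3 Conclusion

With bounded groups and independent mean-zero errors of bounded kurtosis, unknown heteroskedasticity reduces the effective number of peer groups from $G$ to $G/\sqrt\kappa$ in the worst case, for $\kappa\le G^{2-\eta}$. Quadratic-moment GMM retains at most order $G/\kappa$ when $\kappa\le G$. A sign version of the same moment recovers the optimal order.

Our results concern orders of magnitude, and we do not derive sharp constants or a limit distribution for the sign estimator. When $\kappa=G^{2+o(1)}$, we establish consistency but not the exact rate. The lower bound uses asymmetric errors and leaves open the rate under symmetry.

## References

Bahadur, R. R., Savage, L. J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.

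Cai, L., Li, W., Guo, X., 2026. Testing for peer effects in heteroskedastic fixed-effects panels. arXiv:2610.20045.

Compton, S., Valiant, G., 2024. Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*. arXiv:2312.02417.

Guryan, J., Kroft, K., Notowidigdo, M. J., 2009. Peer effects in the workplace: Evidence from random groupings in professional golf tournaments. *American Economic Journal: Applied Economics* 1.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Honoré, B. E., Powell, J. L., 1994. Pairwise difference estimators of censored and truncated regression models. *Journal of Econometrics* 64.

Ibragimov, R., Kim, J., Skrobotov, A., 2025. Robust Cauchy-based methods for predictive regressions. arXiv:2511.09249.

Jin, F., Lee, L.-F., Yang, K., 2024. Best linear and quadratic moments for spatial econometric models with an application to spatial interdependence patterns of employment growth in US counties. *Journal of Applied Econometrics* 39.

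Jochmans, K., 2023. Testing random assignment to peer groups. *Journal of Applied Econometrics* 38.

Kelejian, H. H., Prucha, I. R., 2010. Specification and estimation of spatial autoregressive models with autoregressive and heteroskedastic disturbances. *Journal of Econometrics* 157.

Lee, J., Robinson, P. M., 2020. Adaptive inference on pure spatial models. *Journal of Econometrics* 216.

Liang, Y., Yuan, H., 2020. Learning entangled single-sample Gaussians in the subset-of-signals model. *COLT*.

Lin, X., Lee, L.-F., 2010. GMM estimation of spatial autoregressive models with unknown heteroskedasticity. *Journal of Econometrics* 157.

Olkin, I., Yitzhaki, S., 1992. Gini regression analysis. *International Statistical Review* 60.

Pollard, D., 1990. *Empirical Processes: Theory and Applications*. Institute of Mathematical Statistics.

Sacerdote, B., 2001. Peer effects with random assignment: Results for Dartmouth roommates. *Quarterly Journal of Economics* 116.

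So, B. S., Shin, D. W., 1999. Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. *Econometric Theory* 15.

Zeng, Y., 2026. Estimation and inference for peer effects under conditional random assignment. arXiv:2608.16468.

# Appendix

## A Preliminaries

We write $a\asymp b$ if $cb\le a\le Cb$, and $O(a)$ for a quantity bounded in absolute value by $C|a|$.

### A.1 Pairwise Differences

The matrix $W_g$ has eigenvalue $1$ on $\mathbf 1$ and $-1/(m_g-1)$ on its orthogonal complement. Hence
$$
(I-\lambda W_g)(I-\lambda_0W_g)^{-1}=p_gI+b_gJ,\quad
p_g=\frac{m_g-1+\lambda}{m_g-1+\lambda_0},\quad
b_g=\frac{\lambda_0-\lambda}{(1-\lambda_0)(m_g-1+\lambda_0)}. \tag{5}
$$
The number $q=p_g+m_gb_g=(1-\lambda)/(1-\lambda_0)$ is common to all groups. The urn effects therefore cancel from $x_{ij}(\lambda)$ and $y_{ij}(\lambda)$ for every $\lambda$, and we set them to zero.

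**Lemma A.1.** *Under (1) and Assumptions 1–3, let $\{i,j\}\in\mathcal N_r$ and $\lambda\in\Lambda$. Then $\mathrm E|x_{ij}|\ge c(\sigma_i+\sigma_j)$. For $\lambda\ne\lambda_0$ and any constant $d$,*
$$
\operatorname{sgn}(\lambda_0-\lambda)\,\mathrm E[\operatorname{sgn}(x_{ij}+d)\,y_{ij}]\ge c|\lambda-\lambda_0|(\sigma_i+\sigma_j)-C|d|, \tag{6}
$$
$$
\operatorname{sgn}(\lambda_0-\lambda)\,\mathrm E[x_{ij}y_{ij}]\ge c|\lambda-\lambda_0|(\sigma_i^2+\sigma_j^2). \tag{7}
$$

*Proof.* For $i\in g$, let $u_i$ be the sum of the errors of $i$'s peers. By (5),
$$
e_i=a_g\epsilon_i+b_gu_i,\qquad \bar e_{(-i)}=b_g\epsilon_i+a_g'u_i,
$$
where
$$
a_g=\frac{(m_g-1)p_g+q}{m_g}\asymp1,\qquad a_g'=\frac{p_g+(m_g-1)q}{m_g(m_g-1)}\asymp1.
$$
Thus $x_{ij}=\sum_{l=1}^4Z_l$ and $y_{ij}=\sum_{l=1}^4t_lZ_l$ for independent mean-zero variables $Z_l$. Each $t_l$ equals $b_g/a_g$ or $a_g'/b_g$ for one of the two groups. Since $|b_g|\asymp|\lambda-\lambda_0|\le2$, every $t_l$ has the sign of $\lambda_0-\lambda$ and satisfies $|t_l|\ge c|\lambda-\lambda_0|$. This gives (7).

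Hölder's inequality gives $\mathrm E|\epsilon_i|\ge\sigma_i/\sqrt K$. By Jensen's inequality, $\mathrm E|x_{ij}|\ge\max_l\mathrm E|Z_l|\ge c(\sigma_i+\sigma_j)$, also when $\lambda=\lambda_0$.

Given the other three variables, $\operatorname{sgn}(x_{ij}+d)$ is nondecreasing in $Z_l$. Hence $\mathrm E[Z_l\operatorname{sgn}(x_{ij}+d)]\ge0$ for each $l$. These four numbers sum to at least $\mathrm E|x_{ij}|-2|d|$, which gives (6). ∎

**Remark A.1.** Suppose a function $\Psi$ satisfies $\operatorname{sgn}(\lambda_0-\lambda)\Psi(\lambda)\ge a|\lambda-\lambda_0|-\Delta$ for all $\lambda\ne\lambda_0$, where $a>0$ and $\Delta\ge0$. Then $\Psi$ is positive below $\lambda_0-\Delta/a$ and negative above $\lambda_0+\Delta/a$. The estimator defined from $\Psi$ as in (3) is therefore within $\Delta/a$ of $\lambda_0$.

### A.2 A Maximal Inequality

The next lemma is the second-moment maximal inequality for sums of independent processes with bounded pseudodimension (Pollard, 1990, Sections 4 and 7). It applies because the sign of an affine function is a difference of two half-space indicators.

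**Lemma A.2.** *Let $(u_k,\ell_k)$ be finitely many independent pairs, where $u_k$ is a square-integrable random variable and $\ell_k$ is a random affine function on $\mathbb R^p$. For a constant $C_p$ depending only on $p$,*
$$
\mathrm E\sup_{\vartheta\in\mathbb R^p}\Big|\sum_k\big\{u_k\operatorname{sgn}\ell_k(\vartheta)-\mathrm E[u_k\operatorname{sgn}\ell_k(\vartheta)]\big\}\Big|^2\le C_p\sum_k\mathrm Eu_k^2 .
$$

## B Proofs

### B.1 Proof of Theorem 2.1: Quadratic Moments

*Proof of part (i).* Take $\lambda_0=0$ and normal errors. Let $v=\min\{\kappa,c_1G\}$ for a small constant $c_1$, and suppose $G\ge1/c_1$. Give variance $v$ to the members of $\lceil G/v\rceil$ groups and variance one to everyone else. Then $\sum_i\sigma_i^2\asymp G$ and $\sum_i\sigma_i^4\asymp Gv$.

Write $h(\lambda)=\xi_0+\lambda\xi_1+\lambda^2\xi_2$. Each $\xi_l$ is a quadratic form in $\epsilon$ whose matrix has bounded spectral norm. Hence $|\mathrm E\xi_l|\le CG$ and $\operatorname{Var}\xi_l\le CGv$. By (2) and (7), $\mathrm Eh(\underline\lambda)\ge cG$ and $\mathrm Eh(\bar\lambda)\le-cG$.

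By Chebyshev's inequality, with probability at least $1-Cc_1$, the function $h$ changes sign on $\Lambda$ and $|\xi_1|+|\xi_2|\le CG$. On this event $h(\hat\lambda^q)=0$, so $|\xi_0|\le CG|\hat\lambda^q|$.

The entries of $A^*$ for two peers are bounded below, so $\mathrm E\xi_0^2\ge cGv$. A centered Gaussian quadratic form has kurtosis at most 15. The Paley–Zygmund inequality therefore gives $|\xi_0|\ge c\sqrt{Gv}$ with probability at least $c$. Choosing $c_1$ small yields $\mathrm E(\hat\lambda^q)^2\ge cv/G$.

*Proof of part (ii).* Give the members of group $g$ a common variance $v_g$, and let $\Omega=\operatorname{Var}(\epsilon)$. The sandwich variance equals
$$
\frac{\operatorname{tr}(A\Omega A\Omega)}{2\{\operatorname{tr}(AB\Omega)\}^2},\qquad
B=W(I-\lambda_0W)^{-1},\quad A=\sum_l\gamma_lA_l,\quad\gamma=\Xi D .
$$
Let $a_g=\operatorname{tr}(A_{gg}B_{gg})$, where the subscript denotes the diagonal block of group $g$. Then $\operatorname{tr}(AB\Omega)=\sum_gv_ga_g$. By Cauchy–Schwarz, $\operatorname{tr}(A\Omega A\Omega)\ge cQ$, where $Q=\sum_gv_g^2a_g^2$. Also $a_g=u_g'\gamma$ for vectors $u_g\in\mathbb R^L$ that do not depend on the variances.

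From the $u_g$, select a basis of their span with maximal volume. By Cramer's rule, every $u_g$ is a combination of this basis with coefficients in $[-1,1]$. Remove the selected groups and repeat, for $N=\lceil G/\kappa\rceil$ rounds or until no group remains. Let $\mathcal H$ be the set of removed groups, so that $|\mathcal H|\le NL$. Set $v_g=\kappa$ on $\mathcal H$ and $v_g=1$ elsewhere.

For $g\notin\mathcal H$, applying Cauchy–Schwarz in each round and averaging gives
$$
a_g^2\le\frac LN\sum_{g'\in\mathcal H}a_{g'}^2\le\frac{LQ}{N\kappa^2}.
$$
Therefore, for every $\gamma$,
$$
\Big|\sum_gv_ga_g\Big|\le\sqrt{NLQ}+G\sqrt{LQ/(N\kappa^2)}\le2\sqrt{NLQ}.
$$
The sandwich variance is thus at least $c/(NL)$. ∎

### B.2 Proofs of Theorems 2.2 and 2.5: Upper Bound

We prove the bound under Assumption 4. Theorem 2.2 is the case $\mathcal V=\{0\}$.

Let $x_{ij}$ and $y_{ij}$ be computed from $Y^0=(I-\lambda_0W)^{-1}\epsilon$. For $d\in\mathcal V$, let $\Psi^0(\lambda,d)$ be the sum in (3) with $\operatorname{sgn}(x_{ij}+d_i-d_j)$ in place of $\operatorname{sgn}(x_{ij})$. The pairs containing a given member of group $g$ have total weight $(n_r-m_g)/(n_r-1)\in[1/\bar m,1]$. Hence (6) gives, for nonstochastic $d$ and $\lambda\ne\lambda_0$,
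$$
\operatorname{sgn}(\lambda_0-\lambda)\,\mathrm E\Psi^0(\lambda,d)\ge c|\lambda-\lambda_0|\sum_i\sigma_i-C\|d\|_1. \tag{8}
$$

Let $\Delta_0=\sup_{\lambda\in\Lambda,\,d\in\mathcal V}|\Psi^0-\mathrm E\Psi^0|$. We bound it by the averaging device of Hoeffding (1963). In each urn, choose $\lfloor G_r/2\rfloor$ disjoint pairs of groups uniformly at random. Any given pair is chosen with probability $\pi_r\ge1/G_r$. Thus $\Psi^0$ is the average, over these matchings, of sums restricted to matched groups with weights $1/\{(n_r-1)\pi_r\}\le1$.

Fix a matching. Split its sum into at most $\bar m^2$ sums according to the positions of $i$ and $j$ in their groups. Each of these has independent terms. Split each once more into the intercept and slope parts of $y_{ij}(\lambda)$. Lemma A.2 applies with $\vartheta=(\lambda,d)$, since $\dim\mathcal V=\operatorname{tr}\Pi\le C_X$. Jensen's inequality over matchings then gives
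$$
\mathrm E\Delta_0^2\le C\sum_i\sigma_i^2 .
$$

Because $W$ is symmetric and preserves $\mathcal V$, it commutes with $\Pi$. Up to urn constants, the residual computed from $(I-\Pi)Y$ is $(I-\lambda W)Y^0+\hat d(\lambda)$, where
$$
\hat d(\lambda)=-(I-\lambda W)(I-\lambda_0W)^{-1}\Pi\epsilon\in\mathcal V .
$$
Put $\Delta_1=\sqrt n\,\|\Pi\epsilon\|_2$. Then $\sup_\lambda\|\hat d(\lambda)\|_1\le C\Delta_1$, and
$$
\mathrm E\Delta_1^2=n\sum_i\Pi_{ii}\sigma_i^2\le C_X\sum_i\sigma_i^2 .
$$
The sums $\Psi(\lambda)$ and $\Psi^0(\lambda,\hat d(\lambda))$ have the same sign factors, so they differ by at most $C\Delta_1$. By (8) and Remark A.1,
$$
|\hat\lambda^s-\lambda_0|\le C(\Delta_0+\Delta_1)\Big/\sum_i\sigma_i .
$$
This proves the first inequality of Theorem 2.2. The second follows from $\sum_i\sigma_i^2\le\sqrt\kappa\sum_i\sigma_i$ and $\sum_i\sigma_i\ge G$. The lower bounds in Theorem 2.5 follow from Theorem 2.4 by setting $\beta_0=0$. ∎

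### B.3 Proof of Theorem 2.3: Lower Bound

#### B.3.1 Preliminary Lemmas

We work with one group of size $m$. Notation is local to this subsection, and constants depend only on $m$. Let $T=I+\theta J$, where $|\theta|$ is below a sufficiently small constant. For a measure $\mu$ on $\mathbb R^m$, write $T\mu$ for its image under $T$ and $D_\ell\mu$ for its image under multiplication by $\ell>0$. These operations commute.

For finite measures, let $H(\mu,\mu')$ be the $L^2$ distance between the square roots of their densities. This Hellinger distance does not increase under measurable maps or when a common measure is added. Its square is subadditive under mixing and under products of probability measures.

Call a law on $\mathbb R$ *admissible* if it has mean zero, standard deviation $\sigma>0$, kurtosis at most 3, and support in $[-3\sigma,3\sigma]$. Let $\mathcal C(a,a')$ be the cone of finite measures that are mixtures of products of $m$ admissible laws with standard deviations in $[a,a']$. We seek $\mu_0,\mu_1$ in such a cone with $\mu_0$ close to $T\mu_1$.

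The measures we use can be singular, so we represent them on an auxiliary space. Let
$$
\mathbb L=\mathbb R\times(\mathbb R\cup\{*\})^m,
$$
with points $(t,z)$. Equip it with the measure $dt\,d\omega^m$, where $\omega$ is Lebesgue measure plus a unit mass at $*$. The space has $2^m$ *sheets*, according to which $z_j$ equal $*$. Let $\mathbb L(a)$ be the set on which $t$ and all real $z_j$ lie in $[-a,a]$. Write $\|f\|$ for the supremum norm.

Given $x\in[-1,1]^m$, define $v:\mathbb L\to\mathbb R^m$ by
$$
v_j(t,z)=\begin{cases}x_j+t,&z_j=*,\\ z_j,&z_j\in\mathbb R.\end{cases}
$$
For a bounded function $f$ with bounded support, let $[f]_x$ be the image of $f\,dt\,d\omega^m$ under $v$.

Put $s=\sum_jv_j$. Let $\tilde T$ add $\theta s$ to $t$ and to every real $z_j$. Then $v\circ\tilde T=Tv$. On each sheet, $\tilde T$ is affine with Jacobian $1+m\theta$. Therefore
$$
T[f]_x=[Tf]_x,\qquad\text{where } Tf=(1+m\theta)^{-1}f\circ\tilde T^{-1}.
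$$
On $\mathbb L(10)$, both $\tilde T$ and its inverse move each coordinate by at most $C|\theta|\le1$.

Finally, define
$$
M_jf(t,z_{-j})=\int v_j(t,z)f(t,z)\,\omega(dz_j),
$$
and call $f$ *balanced* if $M_jf=0$ for every $j$. Fix a smooth function $\Gamma$ supported in $[1,2]$ with $\int u\Gamma(u)\,du=1$, and set $\Gamma(*)=0$.

**Lemma B.1.** *If $f$ is bounded and supported in $\mathbb L(3)$, there is a balanced function $\mathcal Bf$ supported in $\mathbb L(3)$ with*
$$
\|f-\mathcal Bf\|\le C\max_j\|M_jf\|,\qquad\|\mathcal Bf\|\le C\|f\| .
$$

*Proof.* Let $E_jf=\Gamma(z_j)M_jf$. These operators are bounded on functions supported in $\mathbb L(3)$ and preserve that support. They commute, because for fixed $t$ they act on different coordinates. Also $M_jE_j=M_j$. Thus $\mathcal Bf=\prod_j(I-E_j)f$ is balanced. The bounds follow from
$$
f-\mathcal Bf=\sum_j\prod_{l<j}(I-E_l)E_jf. \qquad ∎
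$$

The next lemma realizes balanced perturbations with independent errors of bounded kurtosis.

**Lemma B.2.** *For every $x\in[-1,1]^m$, there is a function $b=b_x\ge0$ supported in $\mathbb L(9)$ such that:*

*(i) $b\ge1$ on $\mathbb L(8)$;*

*(ii) $\|Tb-b\|\le C|\theta|$ and $H([b]_x,T[b]_x)\le C|\theta|$;*

*(iii) $[b+f]_x\in\mathcal C(4,6)$ for every balanced $f$ supported in $\mathbb L(8)$ with $\|f\|\le1$.*

*Proof.* Choose an even function $\chi$ with smooth square root that is nonincreasing in $|u|$, equals one on $[-8,8]$, and vanishes outside $[-9,9]$. Set $\chi(*)=1$. The density proportional to $\chi$ is a mixture of uniform laws on $[-a,a]$ with $8\le a\le9$. Its standard deviation lies in $(4,6)$, and its kurtosis is at most $1.8(9/8)^2<3$.

For a large constant $C_1$ and $|y|\le10$, define
$$
P_*=C_1\chi(u)\,du,\qquad P_y=P_*+\delta_y-y\Gamma(u)\,du .
$$
These measures are positive and have first moment zero. As $C_1\to\infty$, their normalized moments converge, uniformly in $y$, to those of the density proportional to $\chi$. Fix $C_1$ so that all of them, once normalized, are admissible with standard deviations in $[4,6]$.

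Let $w(t,z)=\chi(t)\prod_j\chi(z_j)$. Integrating over each $z_j$ shows that
$$
\int w\,\bigotimes_j(P_{v_j}+P_*)\,dt\,d\omega^m=[b]_x,
$$
where
$$
b(t,z)=w(t,z)\prod_{j:\,z_j\ne*}\{C_2-(x_j+t)\Gamma(z_j)\},\qquad C_2=1+2C_1\Big(1+\int_{\mathbb R}\chi\Big).
$$
The factors in braces are at least one on the support of $w$, which gives (i). On each sheet, $b$ and $\sqrt b$ are smooth with derivatives bounded uniformly in $x$, which gives (ii).

For balanced $f$,
$$
[f]_x=\int f\,\bigotimes_j\{\delta_{v_j}-v_j\Gamma(u)du\}\,dt\,d\omega^m .
$$
Indeed, when the product is expanded, every term containing a factor $v_j\Gamma$ vanishes on integration over $z_j$. Each factor in braces equals $P_{v_j}-P_*$. Hence
$$
[b+f]_x=\sum_{S\subseteq\{1,\dots,m\}}\int\{w+(-1)^{m-|S|}f\}\bigotimes_{j\in S}P_{v_j}\otimes\bigotimes_{j\notin S}P_*\;dt\,d\omega^m .
$$
The coefficients are nonnegative, which gives (iii). ∎

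The following lemma is the main step. It replaces a discrepancy of mass $O(\theta)$ at scale $\rho$ by one of mass $O(\rho\theta)$ at scale one. The remainder is controlled in supremum norm, so the step can be repeated.

**Lemma B.3.** *Let $0<\rho\le1$, $|\theta|\le c\rho^2$ for a small constant $c$, and $x\in[-\rho,\rho]^m$. Let $\gamma$ be a measurable function supported in $[-\rho,\rho]$ with $|\gamma|\le1$. Then*
$$
\frac\theta\rho\int\gamma(t)\,\delta_{x+t\mathbf 1}\,dt=\mu_0-T\mu_1+[h]_x, \tag{9}
$$
*where $\mu_0,\mu_1\in\mathcal C(4,6)$, $h$ is supported in $\mathbb L(10)$, and $\|h\|\le C\rho|\theta|$.*

*Proof.* Write $1_*$ for the indicator of $*$. The left side of (9) is $[f]_x$ with $f=\theta\rho^{-1}\gamma(t)\prod_j1_*(z_j)$, and $\|f\|\le\rho$. We construct a function $F$ supported in $\mathbb L(2)$ such that, for all $j$,
$$
\|F\|\le C\rho,\qquad\|M_j(f-F)\|\le C\rho|\theta|,\qquad\|M_j(F\circ\tilde T)\|\le C\rho|\theta|. \tag{10}
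$$

*Step 1: construction.* For $i=1,\dots,m$, put
$$
\gamma_i(t)=\frac{(x_i+t)\gamma(t)}\rho,\qquad
\bar\gamma_i=\frac12\Big(\int\gamma_i\Big)1_{[-1,1]},\qquad
N_i(t)=\int_{-\infty}^t(\gamma_i-\bar\gamma_i).
$$
Then $|\gamma_i|\le2$ and $|\bar\gamma_i|\le2\rho$. The function $N_i$ is supported in $[-1,1]$ and satisfies
$$
|N_i|\le C\rho,\qquad|N_i'|\le C,\qquad|N_i'(t)|\le2\rho\ \text{ for }|t|>\rho, \tag{11}
$$
with derivatives understood almost everywhere. Let $Q(u)=\{u\Gamma(u)\}'/u$ on $[1,2]$, with $Q=0$ elsewhere and at $*$. Define $F=\sum_i(F_{1i}+F_{2i})$, where
$$
\begin{aligned}
F_{1i}&=\theta\,\Gamma(z_i)\gamma_i(t)\prod_{j\ne i}1_*(z_j),\\
F_{2i}&=Q(z_i)N_i(t)\prod_{j\ne i}\{1_*(z_j)-(x_j+t)\Gamma(z_j)\}.
\end{aligned}
$$
Clearly $\|F\|\le C\rho$. Each $F_{2i}$ is balanced, because $\int uQ=0$ and $\int u\Gamma=1$. Also $M_iF_{1i}=M_if$. For $j\ne i$, $M_jF_{1i}=O(\rho\theta)$, because $|x_j+t|\le2\rho$ on the support of $\gamma_i$. This proves the first two bounds in (10).

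*Step 2: the third bound.* Let
$$
\Delta_i=(F_{1i}+F_{2i})\circ\tilde T-F_{2i},
$$
which is supported in $\mathbb L(3)$. Since $F_{2i}$ is balanced, it suffices to show that $M_j\Delta_i=O(\rho\theta)$ for all $i,j$. We bound the contribution of each sheet. On sheets with $z_i=*$, $\Delta_i=0$.

Consider a sheet on which $z_i$ and at least one other coordinate $z_l$ are real. There $F_{1i}=0$, and $F_{2i}$ equals $(x_l+t)N_i(t)$ times a smooth function with bounded derivatives. By (11), $(x_l+t)N_i(t)$ is $O(\rho)$ and has Lipschitz constant $O(\rho)$. Hence $\Delta_i=O(\rho\theta)$ on this sheet.

On the remaining sheet, $z_i=u$ is the only real coordinate of $z$. Replacing $\Gamma(u+\theta s)$ by $\Gamma(u)$ and $Q(u+\theta s)$ by $Q(u)$ costs $O(\theta^2)+O(\rho\theta)$. Thus
$$
\Delta_i=\theta\,\Gamma(u)\gamma_i(t+\theta s)+Q(u)\{N_i(t+\theta s)-N_i(t)\}+O(\rho\theta). \tag{12}
$$
For $j\ne i$, this sheet contributes $(x_j+t)\Delta_i$ to $M_j\Delta_i$. If $|t|\le2\rho$, then $|x_j+t|\le3\rho$ and $\Delta_i=O(\theta)$. If $|t|>2\rho$, then $|\theta s|\le\rho$ and (11) give $\Delta_i=O(\rho\theta)$. In both cases the contribution is $O(\rho\theta)$.

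For $j=i$, the contribution is $\int u\Delta_i\,du$. We have $uQ=(u\Gamma)'$ and $\partial s/\partial u=1$. Integration by parts in (12) gives
$$
\begin{aligned}
\int u\Delta_i\,du&=\theta\int u\Gamma(u)\,(\gamma_i-N_i')(t+\theta s)\,du+O(\rho\theta)\\
&=\theta\int u\Gamma(u)\,\bar\gamma_i(t+\theta s)\,du+O(\rho\theta)=O(\rho\theta).
\end{aligned}
$$
This proves (10).

*Step 3: positivity.* Let $f_0=\mathcal B(f-F)$ and $f_1=\mathcal B(T^{-1}F)$, where $T^{-1}F=(1+m\theta)F\circ\tilde T$. By (10) and Lemma B.1, both are balanced and bounded by $C_3\rho$ for a constant $C_3$. Moreover,
$$
h_0=f-f_0-Tf_1=(f-F-f_0)+T(T^{-1}F-f_1)
$$
satisfies $\|h_0\|\le C\rho|\theta|$. Set
$$
\mu_0=[C_3\rho b+f_0]_x,\qquad\mu_1=[C_3\rho b-f_1]_x,\qquad h=h_0+C_3\rho(Tb-b).
$$
Then (9) holds, and Lemma B.2 gives the remaining claims. ∎

These constructions are explicit and preserve joint measurability in any parameter indexing $(x,\gamma)$. They can therefore be integrated over that parameter.

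**Proposition B.1.** *Let $k\ge1$, $0<\rho\le1$, and $|\theta|\le c\rho^2$. There are probability measures $\mu_0,\mu_1\in\mathcal C(4,12(20/\rho)^k)$ with*
$$
H^2(\mu_0,T\mu_1)\le(C\rho)^k\theta^2 .
$$

*Proof.* Let $\mathcal D(\ell,w)$ consist of mixtures, with total weight at most $w$, of signed measures $D_\ell[h]_x$. Here $x\in[-1,1]^m$, $h$ is supported in $\mathbb L(10)$, and $\|h\|\le|\theta|$. Put $\ell_j=(20/\rho)^j$ and $w_j=C(C\rho)^j$. We claim that for every $j\ge0$ there are $\mu_0,\mu_1\in\mathcal C(4,6\ell_j)$, each of mass at least one, with
$$
\nu=\mu_0-T\mu_1\in\mathcal D(\ell_j,w_j). \tag{13}
$$
For $j=0$, take $\mu_0=\mu_1=[b]_x$ with $x=0$, and use Lemma B.2.

Suppose (13) holds for $j$, and consider one component $[h]_x$. On each sheet, substitute $z_l=x_l'+t$ for the real coordinates, and put $x_l'=x_l$ for the others. This writes $[h]_x$ as a mixture, with total weight at most $C$, of measures
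$$
\theta\int_{-10}^{10}\gamma(t)\,\delta_{x'+t\mathbf 1}\,dt,\qquad|\gamma|\le1,\quad x'\in[-20,20]^m .
$$
Applying $D_{\rho/20}$ turns each of these into 20 times a measure of the form on the left of (9). Apply Lemma B.3 to its negative, rescale, and integrate. The result is
$$
-\nu=\mu_0'-T\mu_1'+\nu',\qquad
\mu_0',\mu_1'\in\mathcal C(4\ell_{j+1},6\ell_{j+1}),\quad
\nu'\in\mathcal D(\ell_{j+1},C\rho w_j).
$$
Thus $\mu_0+\mu_0'$ and $\mu_1+\mu_1'$ satisfy (13) for $j+1$, with discrepancy $-\nu'$.

Stop at $j=k$. Each component $[h]_x$ equals $D_2[h']_{x/2}$ for some $h'$ supported in $\mathbb L(5)$ with $\|h'\|\le2^{m+1}|\theta|$. Let $\mu_*$ be the mixture of the measures $2^{m+1}D_{2\ell_k}[b_{x/2}]_{x/2}$ with the weights that define $\nu$. By Lemma B.2,
$$
\mu_*\in\mathcal C(4,12\ell_k),\qquad|\nu|\le|\theta|\mu_*,\qquad
\mu_*(\mathbb R^m)\le Cw_k,\qquad H^2(\mu_*,T\mu_*)\le Cw_k\theta^2 .
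$$
Since $\mu_0+\mu_*=T\mu_1+(\mu_*+\nu)$ and $\mu_*+\nu\ge0$,
$$
H\big(\mu_0+\mu_*,\,T(\mu_1+\mu_*)\big)\le H(\mu_*+\nu,\mu_*)+H(\mu_*,T\mu_*)\le C|\theta|\sqrt{w_k}.
$$
Both measures on the left have mass at least one. Normalizing them projects their square-root densities onto the unit ball of $L^2$, which does not increase their distance. ∎

#### B.3.2 Proof of the theorem

Set all urn effects to zero and consider one group. By (5), with the roles of the two parameter values exchanged,
$$
(I-\lambda_0W_g)(I-\lambda_1W_g)^{-1}=pT,\qquad T=I+\theta J,
$$
where $|p-1|+|\theta|\le C\delta$. For $C_0$ large, $p\in[1/2,2]$. The one-to-one transform $(I-\lambda_0W_g)Y_g$ of the group's outcomes equals $\epsilon_g$ under $\lambda_0$ and $pT\epsilon_g$ under $\lambda_1$.

First suppose $\sqrt\kappa\ge240^k$, and put $\rho=240\kappa^{-1/(2k)}\le1$. Then $12(20/\rho)^k\le\sqrt\kappa$, and $|\theta|\le c\rho^2$ for $C_0$ large. Take $\mu_0,\mu_1$ from Proposition B.1. Let $\epsilon_g$ have law $D_{1/2}\mu_0$ under $\lambda_0$ and $D_{1/(2p)}\mu_1$ under $\lambda_1$. Both laws belong to $\mathcal C(1,\sqrt\kappa)$. The transformed outcomes have laws $D_{1/2}\mu_0$ and $D_{1/2}T\mu_1$, whose squared Hellinger distance is at most $C^k\delta^2/\sqrt\kappa$.

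Next suppose $\sqrt\kappa<240^k$. Under both hypotheses, use i.i.d. errors whose density is proportional to $\chi$, rescaled to variance one. Its square root is smooth with compact support, and $pT=I+O(\delta)$. The squared Hellinger distance is therefore at most $C\delta^2\le C\,240^k\delta^2/\sqrt\kappa$.

Make these choices independently across groups. The resulting laws $\bar P_0$ and $\bar P_1$ of $Y$ are mixtures of members of $\mathcal P_\kappa(\lambda_0)$ and $\mathcal P_\kappa(\lambda_1)$, respectively. Every component has independent errors with $|\epsilon_i|\le3\sigma_i$. By subadditivity, $H^2(\bar P_0,\bar P_1)\le C_0^kG\delta^2/\sqrt\kappa$. The left side of (4) is at most
$$
\mathrm E_{\bar P_1}\varphi-\mathrm E_{\bar P_0}\varphi\le H(\bar P_0,\bar P_1). \qquad ∎
$$

### B.4 Proof of Theorem 2.4: Minimax Rate and Consistency

Any estimator defines a test that selects the nearer of $\lambda_0$ and $\lambda_1$. If the right side of (4) is at most $1/2$, this test has worst-case error probability at least $1/4$ under one of the hypotheses. In that case $\mathcal R^*\ge\delta^2/16$.

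*Proof of part (i).* The upper bound is Theorem 2.2. For the lower bound, note that $\sqrt\kappa/G\le G^{-\eta/2}\le\kappa^{-\eta/4}$. Take $k=\lceil8/\eta\rceil$ and $\delta=a(\sqrt\kappa/G)^{1/2}$, so that $\delta\le a\kappa^{-1/k}$. For a small constant $a$ depending on $\eta$, Theorem 2.3 applies with $\lambda_0=0$ and $\lambda_1=\delta$, and the right side of (4) is at most $1/2$.

*Proof of part (ii).* Let $\zeta=1/2-1/(2+\eta)>0$, so that $G/\sqrt\kappa\le\kappa^{-\zeta}$. Take $k=\lceil\zeta\log\kappa/(2\log C_0)\rceil$. Then $\kappa^{-1/k}\ge C_0^{-2/\zeta}$ and $C_0^k\le C_0\kappa^{\zeta/2}$. Theorem 2.3 therefore applies whenever $\delta\le C_0^{-1-2/\zeta}$, and the right side of (4) is at most $\delta\,C_0^{1/2}\kappa^{-\zeta/4}$. Both claims follow.

*Proof of part (iii).* Necessity follows from part (ii) along a subsequence. For sufficiency, suppose $\kappa\le G^{2+o(1)}$.

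*Step 1: the estimator.* Fix $\lfloor G_r/2\rfloor$ disjoint pairs of groups in each urn, and call each pair a block. There are at least $G/3$ blocks. For block $k$, let $Z_k$ be the range of its outcomes and $\tau_k$ its largest $\sigma_i$. Let $\psi_k(\lambda)$ be the sum of $\operatorname{sgn}(x_{ij})y_{ij}$ over its pairs of non-peers. Entries of $WY$ and $W^2Y$ are averages of outcomes, so the intercept and slope of each $y_{ij}(\lambda)$ are bounded by $Z_k$. In particular, $|\psi_k|\le CZ_k$.

For $U\ge1$, put $\phi_U(z)=zU/(z+U)$, which lies between $\frac12\min\{z,U\}$ and $\min\{z,U\}$. Define
$$
S_1(U)=\sum_k\phi_U(\tau_k),\qquad S_2(U)=\frac1U\sum_k\phi_U(\tau_k)^2,\qquad D(U)=S_2(U)+U\log^2G .
$$
Define $\hat S_1,\hat S_2,\hat D$ in the same way with $Z_k$ in place of $\tau_k$. Let $\hat U$ maximize $\hat S_1/\hat D$ over the set $\mathcal U$ of powers of two in $[1,G^2]$. Finally, let
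$$
\Psi_U(\lambda)=\sum_k\psi_k(\lambda)1\{Z_k\le U\},
$$
and define $\hat\lambda^t$ from $\Psi_{\hat U}$ as in (3).

*Step 2: an oracle bound.* If $\tau_k\le U$, trimming changes the mean of $\psi_k$ by at most $C\,\mathrm EZ_k^2/U\le C\tau_k^2/U$. If $\tau_k>U$, the trimmed term is bounded by $CU$. Blocks of the second kind contribute at most $4S_2(U)$ to $S_1(U)$. Hence (6) gives, for $\lambda\ne\lambda_0$,
$$
\operatorname{sgn}(\lambda_0-\lambda)\,\mathrm E\Psi_U(\lambda)\ge c|\lambda-\lambda_0|S_1(U)-CS_2(U). \tag{14}
$$

We have $\mathrm EZ_k^4\le C\tau_k^4$, and Lemma A.1 at $\lambda=0$ gives $\mathrm EZ_k\ge c\tau_k$. By the Paley–Zygmund inequality, $\Pr(Z_k\ge c\tau_k)\ge c$. It follows that $\mathrm E\phi_U(Z_k)^p\asymp\phi_U(\tau_k)^p$ for $p=1,2,4$. Since blocks are independent,
$$
\mathrm E\hat S_l\asymp S_l,\qquad\operatorname{Var}\hat S_l\le CUS_2\qquad(l=1,2).
$$
Splitting $\Psi_U$ as in Appendix B.2 and applying Lemma A.2 also gives
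$$
\mathrm E\sup_{\lambda\in\Lambda}|\Psi_U-\mathrm E\Psi_U|^2\le CUS_2 .
$$

Now $D^2\ge4US_2\log^2G$ and $|\mathcal U|\le C\log G$. Fix a small constant $c_1$. By Chebyshev's inequality and a union bound, with probability at least $1-C/\log G$, the deviations of $\hat S_1$, $\hat S_2$ and $\Psi_U$ from their means are at most $c_1D(U)$ for all $U\in\mathcal U$ and $\lambda\in\Lambda$.

On this event, $\hat D\asymp D$ and $cS_1-D\le\hat S_1\le CS_1+D$ throughout $\mathcal U$. Therefore
$$
\frac{S_1(\hat U)}{D(\hat U)}\ge c\max_{U\in\mathcal U}\frac{S_1(U)}{D(U)}-C,
\qquad
|\hat\lambda^t-\lambda_0|\le C\,\frac{D(\hat U)}{S_1(\hat U)}, \tag{15}
$$
where the second bound uses (14) and Remark A.1.

*Step 3: existence of a good threshold.* Fix $a\in(0,1)$. Let $U_0$ be the smallest $U\ge1$ with $S_2(U)\le aS_1(U)$. Since $S_2(U)\le(\sqrt\kappa/U)S_1(U)$, we have $U_0\le\sqrt\kappa/a$, which is at most $G^2$ for large $G$.

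Differentiation gives $US_1'(U)=S_2(U)$. Thus $d\log S_1/d\log U\ge a$ on $[1,U_0)$, and
$$
S_1(U_0)\ge S_1(1)\,U_0^{a}\ge GU_0^{a}/6 .
$$
Choose $U\in\mathcal U\cap[U_0/2,U_0]$. Then $S_1(U)\ge S_1(U_0)/2$ and $S_2(U)\le2S_2(U_0)$, so
$$
\frac{D(U)}{S_1(U)}\le4a+\frac{12(\sqrt\kappa/a)^{1-a}\log^2G}{G}=4a+o(1).
$$
This bound does not depend on the error distributions, and $a$ is arbitrary. Hence $\max_{\mathcal U}S_1/D\to\infty$ uniformly over the model. By (15), $\hat\lambda^t$ is uniformly consistent. Since $\Lambda$ is bounded, $\mathcal R(\hat\lambda^t)\to0$. ∎
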